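# Exact Decay Rate and Guaranteed Bounds for the Waiting Time vs. Depot Capacity Tradeoff in On-Orbit Servicing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sizing the depot of an on-orbit servicing (OOS) system requires knowing how much waiting time one more spare saves. This paper answers that question for the model of Ho et al., without their Poisson approximation of the spare demand. The model has $N$ identical modules with exponential lifetimes, one servicer with independent and identically distributed service times, and an order-up-to depot of capacity $C$. Launches are Poisson with rate $\beta$, constant lead time $L$, and unlimited payload. We prove that the fraction of repair throughput lost to stockouts is at most $Ge^{\beta L}\rho^C$ for every $C$ and is asymptotic to $\kappa e^{\beta L}\rho^C$ as $C\to\infty$. This fraction determines the mean waiting time. Here $G$ is a finite sum, $\rho$ is the largest real root of an explicit polynomial, and $\kappa>0$ does not depend on $L$. The ratio $\rho$ is at most its Poisson counterpart whenever the mean residual service time never exceeds the mean time between failures of a fully supplied fleet. This threshold cannot be raised by any constant factor. For large fleets with a fixed total failure rate $\Lambda$ and mean service time $s<1/\Lambda$, the Poisson ratio becomes exact if and only if $(\Lambda+\beta)s\le1$.

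## Nomenclature

| Symbol | Meaning |
|---|---|
| $C$ | depot capacity (order-up-to level), in modules |
| $L$ | lead time, in hours |
| $N$ | number of customer modules |
| $S$, $s$ | service time excluding stockout delay, and its mean, in hours |
| $U$ | number of working modules |
| $W_C$ | waiting time until repair completion at capacity $C$, in hours |
| $\alpha$, $\beta$ | module failure rate and launch rate, per hour |
| $\varepsilon_C$ | fraction of throughput lost to stockouts |
| $\lambda_C$, $\lambda$ | mean demand rate at capacity $C$ and with unlimited spares, per hour |
| $\rho$ | decay ratio per spare |
| $\varphi(\theta)$ | Laplace–Stieltjes transform $\mathbb E[e^{-\theta S}]$ |

## I. Introduction

A permanent OOS infrastructure can respond to random satellite failures only while its depot has spares. Storage in orbit is expensive, and launches are infrequent and irregular. The relationship between depot capacity and customer waiting time is therefore central to the design of such a system.

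Ho, Wang, DeTrempe, Sarton du Jonchay, and Tomita [1] studied this relationship by coupling the finite-source queue of Takács [2] with an order-up-to inventory model. They approximate the demand by a Poisson process, represent stockouts as independent additions to the service times, and solve the resulting equations numerically. At high fill rates, their results agree well with simulations.

However, the true demand is not Poisson. Failed modules generate no demand, so both the queue and the stockouts feed back on the failure process. Moreover, a large depot runs out only after an unusually long or busy launch interval, and an approximation of typical demand need not describe such intervals. This raises two questions. What fraction of the remaining stockout delay does one more spare actually remove? Can the Poisson approximation overstate that fraction?

Related work does not settle these questions. Product-form solutions of queueing-inventory systems cover exogenous Poisson demand with exponential service and lost sales [3]. Finite-population inventory models [4] and constellation spare strategies [5] have been evaluated through Markov chains. Glasserman [6] obtained exponential bounds and asymptotics for safety stocks, which are the closest results in form to ours, but for demand unaffected by shortages. Server interruptions are understood through decomposition laws in the infinite-source queue [7, 8] and for specific vacation rules in the finite-source queue [9]. Here the interruptions depend on the delayed history of the failures themselves.

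In response, we analyze the coupled system directly. We find the exact decay ratio of the tradeoff curve, together with an upper bound that has this ratio and holds at every capacity. We then give a condition under which the Poisson ratio is conservative, and we determine when it is exact for large fleets. To our knowledge, these results are new. The binomial-moment calculus is that of Takács [2]. The use of a relative value function, Perron–Frobenius theory, and exponential changes of measure is standard (see, e.g., [10]). The main new steps are the comparisons in Lemma 3 and in the proof of Theorem 2.

Section II describes the system, and Section III states and proves the results. Section IV applies them to the example of Ref. [1], and Section V concludes.

## II. Overview of the Servicing System

Each of $N\ge1$ modules fails at rate $\alpha>0$ while it is working. One servicer handles the failures in order of occurrence. The service times are independent copies of

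$$S=S_{\rm outbound}+S_{\rm repair}+S_{\rm inbound}>0,\qquad s=\mathbb E[S]<\infty .$$

The three parts of one service may be dependent. As in the queueing model of Ref. [1], a repaired module counts as working once the servicer is back at the depot.

The depot starts with $C\ge0$ spares, and each failure claims one. Claims that cannot be met are backordered. Reviews form an independent Poisson process of rate $\beta>0$. Each review orders replacements for all claims since the previous review, and the order arrives $L\ge0$ hours later. Equivalently, deliveries are Poisson with rate $\beta$, and a delivery at time $t$ completes the replacement of all claims made up to $t-L$. As in the inventory model of Ref. [1], the payload is unlimited.

A service starts as soon as the servicer is free and its spare is present. We say that the servicer is *stalled* when a module is down and no service is under way. The case $C=\infty$ is the system that never stalls. The Appendix shows that all these systems are regenerative with finite mean cycle length, so their steady states are well defined.

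## III. Analytical Model

### A. Problem Statement

Define

$$B_k=\prod_{j=1}^k\left(\frac1{\varphi(j\alpha)}-1\right),\qquad Z_y=\sum_{k=0}^y\binom yk B_k ,$$

with empty products equal to one. The demand rate with unlimited spares is given by Takács's formula [2]:

$$\frac1\lambda=s+\frac1{N\alpha Z_{N-1}} .\tag{1}$$

Little's law gives $\mathbb E[W_C]=N/\lambda_C-1/\alpha-\mathbb E[S_{\rm inbound}]$. With $\varepsilon_C=1-\lambda_C/\lambda$, it follows that

$$\mathbb E[W_C]-\mathbb E[W_\infty]=\frac N\lambda\,\frac{\varepsilon_C}{1-\varepsilon_C}.\tag{2}$$

Our goal is to determine how $\varepsilon_C$ depends on $C$.

For comparison, the stockout delay of Ref. [1] has mean $(\beta/\lambda)\,\mathbb E[(T_{\rm l}+L-T_{\rm s})^+]$. Here $T_{\rm l}$ is exponential with rate $\beta$, and $T_{\rm s}$ is an independent Erlang variable with $C+1$ stages of rate $\lambda$. At fixed $\lambda$, this mean is asymptotic to $\lambda^{-1}e^{\beta L}[\lambda/(\lambda+\beta)]^{C+1}$. We therefore call $\lambda/(\lambda+\beta)$ the *Poisson ratio*.

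### B. Main Results and Derivation

Let $\rho$ be the largest real root of

$$P(\zeta)=\sum_{k=0}^N\binom Nk(\beta+k\alpha)\prod_{j=0}^{k-1}\left(\frac{\zeta}{\varphi(\beta+j\alpha)}-1\right),\tag{3}$$

and let

$$G=\frac1{Z_{N-1}}\sum_{k=0}^{N-1}\binom{N-1}kB_k\,\frac{(k+1)\alpha}{\beta+(k+1)\alpha}.\tag{4}$$

**Theorem 1 (tradeoff curve).** *For the system of Section II, the root $\rho$ exists and lies in $(0,1)$, and the following hold.*

*(a) For every $C\ge0$ and $L\ge0$, $\ \varepsilon_C\le Ge^{\beta L}\rho^C$.*

*(b) There is a constant $\kappa\in(0,G]$, independent of $L$ and given by Eq. (15), such that for each fixed $L$,*

$$\varepsilon_C\sim\kappa e^{\beta L}\rho^C,\qquad \mathbb E[W_C]-\mathbb E[W_\infty]\sim\frac{N\kappa}{\lambda}e^{\beta L}\rho^C\qquad(C\to\infty).$$

Thus, for a large depot, each additional spare removes a fraction $1-\rho$ of the remaining excess waiting time. Each additional hour of lead time costs $\beta/\ln(1/\rho)$ spares.

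**Theorem 2 (comparison with Poisson demand).** *Suppose that*

$$\mathbb E[S-x\mid S>x]\le 1/\lambda\quad\text{for all }x\ge0\text{ with }\mathbb P(S>x)>0.\tag{5}$$

*Then $\rho\le\lambda/(\lambda+\beta)$. For every $N$ and every $c>1$, this implication is false if $1/\lambda$ in Eq. (5) is replaced by $c/\lambda$.*

Because $s<1/\lambda$, condition (5) holds at every load when $S$ is new better than used in expectation. Deterministic, uniform, and Erlang service times are examples. Because $\lambda\le N\alpha$, it also holds for any distribution with $S\le1/(N\alpha)$.

**Theorem 3 (large fleets).** *Fix $\Lambda>0$, $\beta$, and the distribution of $S$, and set $\alpha=\Lambda/N$. Define*

$$\rho_*=\min_{0\le\theta\le\beta}\frac{\Lambda}{\Lambda+\theta}\,\varphi(\beta-\theta).\tag{6}$$

*Then $\rho\le\rho_*$ for every $N$, and $\rho\to\rho_*$ as $N\to\infty$. If $(\Lambda+\beta)s\le1$, then $\rho_*=\Lambda/(\Lambda+\beta)$. Otherwise $\rho_*<\Lambda/(\Lambda+\beta)$. If $\Lambda s<1$, the Poisson ratio tends to $\Lambda/(\Lambda+\beta)$.*

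The following subsubsections compute the cost of a stall, describe the depletion of the depot, and then combine the two.

#### 1. Queueing Submodel

Let $Y^v_t$ be the number of survivors at time $t$ among $v$ working modules when no repairs are made. We take this process to be independent of $S$. It satisfies

$$\mathbb E\binom{Y^v_t}{k}=e^{-k\alpha t}\binom vk .$$

Every function on $\{0,\dots,N\}$ has a unique expansion $g(v)=\sum_{k=0}^Nd_k\binom vk$. Pascal's rule gives, for $\theta\ge0$ and $v<N$,

$$\mathbb E\big[e^{-\theta S}g(Y^v_S+1)\big]=\sum_{k=0}^{N-1}\varphi(\theta+k\alpha)(d_k+d_{k+1})\binom vk .\tag{7}$$

Define

$$\Delta_j=\frac{Z_{j-1}}{N\alpha Z_{N-1}}\quad(1\le j\le N),\qquad h(v)=\sum_{j=1}^v\Delta_j=\Delta_1\sum_{k=1}^NB_{k-1}\binom vk .$$

The $\Delta_j$ are positive and increase to $\Delta_N=1/(N\alpha)$. Since $\varphi(k\alpha)(B_{k-1}+B_k)=B_{k-1}$, Eq. (7) with $\theta=0$ yields

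$$s+\mathbb E[h(Y^v_S+1)]-h(v)=s+\Delta_1=\frac1\lambda\qquad(v<N).\tag{8}$$

Set $\gamma(0)=1$ and $\gamma(v)=1-\alpha v\Delta_v$ for $v\ge1$. This function decreases to $\gamma(N)=0$. Let $I_t$ be the indicator that no service is under way at time $t$. The next identity is a finite-source counterpart of the mean work decomposition in Ref. [8].

**Lemma 1.** *In steady state, $\varepsilon_C=\mathbb E[\gamma(U)I]$.*

*Proof.* Over one regeneration cycle, $t+h(U_t)$ increases by the length of the cycle. By Eq. (8), each service contributes an increment of conditional mean $1/\lambda$, given the history at its start.

While $I_t=1$, failures occur at rate $\alpha U_t$, and each lowers $h$ by $\Delta_{U_t}$. These periods therefore contribute $\mathbb E\int\gamma(U_t)I_t\,dt$. All sums are integrable, because $h$ is bounded and the mean number of failures per cycle is finite. Dividing by the mean cycle length gives $1=\lambda_C/\lambda+\mathbb E[\gamma(U)I]$. ∎

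#### 2. Inventory Control Submodel

The probability that no delivery occurs during $t$ hours is $e^{-\beta t}$, so we discount time at rate $\beta$. Put $q=N\alpha/(N\alpha+\beta)$, and define a nonnegative matrix $K$ on $\{0,\dots,N\}$ by

$$Kg(v)=\mathbb E\big[e^{-\beta S}g(Y^v_S+1)\big]\quad(v<N),\qquad Kg(N)=q\,Kg(N-1).$$

Suppose that the system starts with $v$ working modules, no partly completed service, and enough spares. Then $K^ng(v)$ is the expected discounted value of $g(U)$ at the $n$th service completion. The factor $q$ accounts for the wait for a failure when $v=N$.

Column $0$ of $K$ vanishes, and $K(v,v')>0$ for $1\le v'\le\min(v+1,N)$. Hence $K$ is primitive on $\{1,\dots,N\}$. Its Perron root lies between the extreme row sums $q\varphi(\beta)$ and $\varphi(\beta)$.

**Lemma 2.** *The Perron root of $K$ is the largest real root $\rho$ of Eq. (3).*

*Proof.* Let $\zeta\ne0$ and $g(v)=\sum_kd_k\binom vk$. By Eq. (7), the equations $Kg(v)=\zeta g(v)$ for $v<N$ are equivalent to

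$$d_{k+1}=\left(\frac{\zeta}{\varphi(\beta+k\alpha)}-1\right)d_k\qquad(0\le k<N).$$

Given these, the equation at $v=N$ reads $g(N)=qg(N-1)$. This is equivalent to $\sum_k\binom Nk(\beta+k\alpha)d_k=0$, that is, to $d_0P(\zeta)=0$. Since $g\neq0$ requires $d_0\ne0$, the nonzero eigenvalues of $K$ are exactly the nonzero roots of $P$. ∎

Let $f>0$ be the right Perron vector, normalized by $f(N)=1$, and let $\nu\ge0$ be a left Perron vector. For every $g$,

$$\rho^{-n}K^ng\to\frac{\nu g}{\nu f}\,f .\tag{9}$$

If the spares are used up while $v$ modules are working, the discounted loss from that moment on is

$$\Gamma(v)=\int_0^\infty\beta e^{-\beta t}\,\mathbb E[\gamma(Y^v_t)]\,dt=1-\Delta_1\sum_{k=1}^N\frac{k\alpha\beta}{\beta+k\alpha}B_{k-1}\binom vk .\tag{10}$$

The second expression follows from $\gamma(v)=1-\Delta_1\sum_{k\ge1} k\alpha B_{k-1}\binom vk$. It gives $\Gamma(N)=G$. Conditioning on the first failure also gives $\Gamma(N)=q\Gamma(N-1)$.

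The next comparison is what makes the bound valid at every capacity.

**Lemma 3.** *$\Gamma(v)\le Gf(v)$ for all $v$.*

*Proof.* Write $\delta g(y)=g(y)-g(y+1)$ for $0\le y<N$. We compare both $\delta f$ and $\delta\Gamma$ with

$$\tilde Z_y=\sum_k\binom yk\tilde B_k,\qquad \tilde B_k=\prod_{j=1}^k\left(\frac{\varphi(\beta)}{\varphi(\beta+j\alpha)}-1\right)>0 .$$

First consider $f$. One additional working module survives a service with conditional probability $e^{-\alpha S}$. Therefore

$$\delta(Kg)(y)=\mathbb E\big[e^{-(\alpha+\beta)S}\,\delta g(Y^y_S+1)\big]\qquad(y\le N-2),$$

while $\delta(Kg)(N-1)=(1-q)Kg(N-1)$. Thus $K$ preserves nonnegative nonincreasing functions. Equation (9) with $g=1$ then shows that $\delta f\ge0$. Since $\rho\le\varphi(\beta)$,

$$\varphi(\beta)\,\delta f(y)\ge\mathbb E\big[e^{-(\alpha+\beta)S}\,\delta f(Y^y_S+1)\big]\qquad(y\le N-2).$$

By Eq. (7) with $\theta=\alpha+\beta$, the function $\tilde Z$ satisfies this relation with equality.

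Consequently, at each $y\le N-2$, the ratio $\delta f/\tilde Z$ is at least a weighted average of its values at $1,\dots,y+1$, with positive weight on $y+1$. If such a $y$ minimizes the ratio, so does $y+1$. The minimum is therefore attained at $N-1$:

$$\frac{\delta f(y)}{\delta f(N-1)}\ge\frac{\tilde Z_y}{\tilde Z_{N-1}} .\tag{11}$$

Next consider $\Gamma$. By Eq. (10),

$$\delta\Gamma(y)=\sum_k\binom yk\tilde B_k\,c_k,\qquad c_k=\Delta_1\frac{(k+1)\alpha\beta}{\beta+(k+1)\alpha}\,\frac{B_k}{\tilde B_k}.$$

Two decreasing functions of $S$ have nonnegative covariance, so $\varphi(\beta+j\alpha)\ge\varphi(\beta)\varphi(j\alpha)$. Hence $B_k/\tilde B_k$ and $c_k$ are nondecreasing in $k$.

The ratio $\delta\Gamma(y)/\tilde Z_y$ is the average of $c_k$ with weights $\binom yk\tilde B_k$. Because $\binom yk/\binom{N-1}k$ is nonincreasing in $k$, this average is largest at $y=N-1$:

$$\frac{\delta\Gamma(y)}{\delta\Gamma(N-1)}\le\frac{\tilde Z_y}{\tilde Z_{N-1}} .\tag{12}$$

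Finally, $\delta f(N-1)=\beta/(N\alpha)$ and $\delta\Gamma(N-1)=G\beta/(N\alpha)$. Equations (11) and (12) therefore give $\delta\Gamma\le G\,\delta f$. Summing from $v$ to $N-1$ and using $\Gamma(N)=Gf(N)$ completes the proof. ∎

#### 3. Coupling of the Submodels: Proof of Theorem 1

At a fixed time in steady state, the time since the last delivery is exponential with rate $\beta$. Given that time, the history before the delivery is stationary, because the deliveries are Poisson and the system does not anticipate them. Lemma 1 therefore gives

$$\varepsilon_C=\mathbb E\int_0^\infty\beta e^{-\beta t}\gamma(U_t)I_t\,dt\tag{13}$$

for the *truncated system*. This system is stationary before time $0$, receives a delivery at time $0$, and receives none afterward.

Number the failures after time $-L$ as $1,2,\dots$. Let $F_n$, $S_n$, and $D_n$ be their failure, service, and completion times. Let $D_0\ge-L$ be the first time from $-L$ onward at which all earlier failures have been served. In the truncated system, spares are supplied for the earlier failures and for failures $1,\dots,C$, and for no others.

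**Part (a).** Let $t_j\ge-L$ be the first time from $-L$ onward at which module $j$ is working, and let $\xi_j$ be its remaining lifetime then. Let $\xi'_i$ be the lifetime that begins at $D_i$. These lifetimes are independent exponential variables, independent of the $S_n$. For $n\le N+C$, the time $F_n$ is the $n$th smallest of

$$t_j+\xi_j\quad(1\le j\le N),\qquad D_i+\xi'_i\quad\big(1\le i\le\min(n-1,C)\big).$$

Also, $D_n\ge\max(D_{n-1},F_n)+S_n$ for $1\le n\le C$.

Use the same lifetimes and service times to build a reference system, marked by $\circ$. It starts at time $-L$ with all modules working and $C$ spares, and it is never resupplied. It obeys the same relations, with $t_j^\circ=D_0^\circ=-L$ and with equality in the recursion for $D_n^\circ$. Induction gives $F_n^\circ\le F_n$ and $D_n^\circ\le D_n$.

If the integrand of Eq. (13) is positive at $t\ge0$, the servicer is stalled. Then $D_C\le t$ and

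$$U_t=N+C-\#\{n:F_n\le t\}.$$

It follows that $D^\circ_C\le t$ and $U_t^\circ\le U_t$. Since $\gamma$ is nonnegative and decreasing,

$$\varepsilon_C\le\mathbb E\int_{D^\circ_C}^\infty\beta e^{-\beta t}\gamma(U^\circ_t)\,dt=e^{\beta L}K^C\Gamma(N).$$

By Lemma 3, $K^C\Gamma(N)\le GK^Cf(N)=G\rho^C$. This proves part (a).

**Part (b).** Let $J$ be the number of failures in $(-L,0]$. For every $C$, it is stochastically bounded by a Poisson variable of mean $N\alpha L$. Let $X$ record the number of working modules and the elapsed service time at time $0$.

For the system with unlimited spares started in state $x$, let $\tau$ be the time needed to serve the failures initially present. Define

$$\psi(x)=\mathbb E_x\big[e^{-\beta\tau}f(U_\tau)\big]\in(0,\max f].$$

On $\{J\le C\}$, the truncated system serves the failures present at time $0$ and the next $C-J$ failures without stalling. The conditional mean of the integral in Eq. (13) is then $\mathbb E_X[e^{-\beta\tau}K^{C-J}\Gamma(U_\tau)]$. On $\{J>C\}$, the integral is at most one.

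Put $a=\nu\Gamma/\nu f>0$ and $e_n=\max_v|\rho^{-n}K^n\Gamma(v)-af(v)|$. By Eq. (9), $e_n\to0$. We obtain

$$\big|\rho^{-C}\varepsilon_C-a\,\mathbb E[\rho^{-J}\psi(X)]\big|\le\mathbb E[\rho^{-J}e_{C-J};J\le C]+(1+a\max f)\,\mathbb E[\rho^{-J};J>C].$$

The right side tends to zero by the Poisson bound on $J$. The same bound makes $\rho^{-J}\psi(X)$ uniformly integrable over $C$. By the Appendix, the distribution of $(X,J)$ converges in total variation to its stationary distribution for $C=\infty$. Writing $\mathbb E_\infty$ for expectation in that system,

$$\rho^{-C}\varepsilon_C\to a\,\mathbb E_\infty[\rho^{-J}\psi(X)].\tag{14}$$

It remains to extract the dependence on $L$. With unlimited spares, $Kf=\rho f$ makes

$$M_n=\rho^{-n}e^{-\beta(D_n+L)}f(U_{D_n}),\qquad n\ge0,$$

a martingale with respect to the histories up to $D_n$. The index $J+1$ is a stopping time, because $\{J+1\le n\}=\{F_n>0\}$ for $n\ge1$. The stopped martingale is dominated by the integrable variable $\rho^{-J-1}\max f$.

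By stationarity, $\mathbb E_\infty[M_0]=\mathbb E_\infty[\psi(X)]$. Given the history up to time $0$, the mean of $M_{J+1}$ is

$$\rho^{-J-1}e^{-\beta L}\,\mathbb E_X[e^{-\beta\tau}Kf(U_\tau)]=e^{-\beta L}\rho^{-J}\psi(X).$$

Optional stopping gives $\mathbb E_\infty[\rho^{-J}\psi(X)]=e^{\beta L}\mathbb E_\infty[\psi(X)]$. Equations (14) and (2) now prove part (b) with

$$\kappa=\frac{\nu\Gamma}{\nu f}\,\mathbb E_\infty[\psi(X)].\tag{15}$$

This constant is positive and does not involve $L$. It is at most $G$ by part (a). ∎

#### 4. Comparison with Poisson Demand: Proof of Theorem 2

Set $m=1/\lambda$ and

$$w(v)=\prod_{j=1}^v(1+\beta\Delta_j)^{-1}.$$

We show that $Kw\le w/(1+\beta m)$. Multiplying by $\nu$ then gives $\rho\le1/(1+\beta m)=\lambda/(\lambda+\beta)$. Because $w(N)=qw(N-1)$, it suffices to treat $v<N$.

For $0\le y<N$, let $\eta(y)=1-\alpha y\Delta_{y+1}$. This function is decreasing and takes values in $[1/N,1]$. Dynkin's formula for $y\mapsto h(y+1)$, together with Eq. (8), gives

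$$\mathbb E\int_0^S\eta(Y^v_t)\,dt=s+\mathbb E[h(Y^v_S+1)]-h(v+1)=m-\Delta_{v+1}.\tag{16}$$

The function $p_t(v)=e^{-\beta t}\,\mathbb E[w(Y^v_t+1)]/w(v+1)$ satisfies $p_0=1$ and

$$\partial_tp_t(v)=\alpha v(1+\beta\Delta_{v+1})\big[p_t(v-1)-p_t(v)\big]-\beta\eta(v)p_t(v).$$

Let $\tilde Y$ be a pure death process started at $v$, independent of $S$, with rates $\alpha y(1+\beta\Delta_{y+1})$. By the Feynman–Kac formula,

$$Kw(v)=w(v+1)\,\mathbb E[e^{-\beta H}],\qquad H=\int_0^S\eta(\tilde Y_t)\,dt .\tag{17}$$

The process $\tilde Y$ has higher death rates than $Y^v$, so the two can be coupled with $\tilde Y\le Y^v$. Since $\eta$ is decreasing, Eq. (16) gives $\mathbb E[H]\ge m-\Delta_{v+1}$.

Given the path of $\tilde Y$, we have $H=\chi(S)$, where $\chi$ is an increasing bijection of $[0,\infty)$ with Lipschitz constant at most one. Condition (5) implies

$$\mathbb E[(\chi(S)-x)^+]\le\mathbb E[(S-\chi^{-1}(x))^+]\le m\,\mathbb P(\chi(S)>x).$$

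Averaging over the path gives $\mathbb E[(H-x)^+]\le m\,\mathbb P(H>x)$ for all $x\ge0$. Integrating against $\beta e^{-\beta x}dx$ yields

$$\mathbb E[H]-\frac{1-\mathbb E[e^{-\beta H}]}\beta\le m\big(1-\mathbb E[e^{-\beta H}]\big).$$

Therefore

$$\mathbb E[e^{-\beta H}]\le1-\frac{\beta\,\mathbb E[H]}{1+\beta m}\le\frac{1+\beta\Delta_{v+1}}{1+\beta m}.$$

Substitution into Eq. (17) gives $Kw(v)\le w(v)/(1+\beta m)$, as required.

For sharpness, fix $0<d<\min(1,c-1)$. Let $S$ be an equal mixture of exponential distributions with means $(1-d)s$ and $(1+d)s$. Its mean residual time is at most $(1+d)s\le c/\lambda$, and strict convexity gives $\varphi(\beta)>1/(1+\beta s)$. Since $q\to1$ as $\alpha\to\infty$, all sufficiently large $\alpha$ satisfy

$$\rho\ge q\varphi(\beta)>\frac1{1+\beta s}>\frac{\lambda}{\lambda+\beta}.\qquad∎$$

#### 5. Large Fleets: Proof of Theorem 3

Index the states by the number $b=N-v$ of failed modules. From $b\ge1$, one service leads to $b-1+A$. Given $S$, the variable $A$ is binomial with parameters $N-b$ and $1-e^{-\alpha S}$.

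For the upper bound, take $0\le\theta\le\beta$, $z=1+\theta/\Lambda$, and $g(b)=z^b$. Since $\mathbb E[z^A\mid S]\le e^{\theta S}$,

$$Kg(b)\le z^{-1}\varphi(\beta-\theta)\,g(b)\qquad(b\ge1).$$

The same inequality holds at $b=0$, because $q\le1/z$. Hence $\rho\le\rho_*$.

For the lower bound, fix $b\ge1$ and $j\ge0$. As $N\to\infty$,

$$K(b,b-1+j)\to\pi_j=\mathbb E\left[e^{-(\beta+\Lambda)S}\frac{(\Lambda S)^j}{j!}\right]>0 .$$

In the new indexing, $f$ is nondecreasing, with $f(0)=1$ and $f(1)=1+\beta/\Lambda$. The inequality $K(b,b+1)f(b+1)\le f(b)$ shows inductively that each $f(b)$ stays bounded as $N\to\infty$.

Choose a subsequence along which $\rho$ tends to its lower limit $\underline\rho$ and $f$ converges pointwise to some $\bar f$. By Fatou's lemma,

$$\underline\rho\,\bar f(b)\ge\sum_{j\ge0}\pi_j\bar f(b-1+j)\qquad(b\ge1).$$

Let $z=\inf_{b\ge1}\bar f(b)/\bar f(b-1)$, which lies in $[1,1+\beta/\Lambda]$. Then

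$$\underline\rho\ge\pi_0\frac{\bar f(b-1)}{\bar f(b)}+\sum_{j\ge1}\pi_jz^{j-1}.$$

Taking the supremum over $b$ gives $\underline\rho\ge z^{-1}\varphi(\beta-\Lambda(z-1))\ge\rho_*$. Thus $\rho\to\rho_*$.

The logarithm of the objective in Eq. (6) is convex, and its left derivative at $\theta=\beta$ is $s-1/(\Lambda+\beta)$. The minimum therefore equals the endpoint value $\Lambda/(\Lambda+\beta)$ exactly when $(\Lambda+\beta)s\le1$.

Finally, $\binom{N-1}kB_k\to(\Lambda s)^k$ for each $k$. If $\Lambda s<1$, Fatou's lemma gives $\liminf Z_{N-1}\ge1/(1-\Lambda s)$. Equation (1) and the bound $\lambda\le\Lambda$ then give $\lambda\to\Lambda$. ∎

The threshold has an intuitive explanation. Poisson demand that empties a large depot between two launches typically runs at rate $\Lambda+\beta$. If the servicer cannot keep up with that rate, it is still working through its queue when the stock runs out, and the shortage causes no immediate delay.

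For deterministic service with $1-\beta s<\Lambda s<1$, Eq. (6) gives $\rho_*=\Lambda s\,e^{1-(\Lambda+\beta)s}$. At $\Lambda s=0.8$ and $\beta s=2$, this is $0.132$, whereas the limiting Poisson ratio is $0.286$.

### C. Solution Method

Depot sizing now requires no iteration between submodels. By Theorem 1(a) and Eq. (2), the excess mean waiting time is at most a tolerance $\omega>0$ whenever

$$C\ge\frac{\beta L+\ln G+\ln\big(1+N/(\lambda\omega)\big)}{\ln(1/\rho)} .\tag{18}$$

By Theorem 1(b), the smallest such $C$ exceeds the smallest adequate capacity by an amount that stays bounded as $\omega\to0$. Under condition (5), one can also avoid computing $\rho$.

**Corollary.** *Suppose that condition (5) holds and $u=N\alpha s<1$. Then, for every $C\ge0$,*

$$\varepsilon_C\le\bar G\,e^{\beta L}\left(\frac\lambda{\lambda+\beta}\right)^C,\qquad \bar G=(1-u)\sum_{n\ge1}u^{n-1}\frac{n\alpha}{\beta+n\alpha}\le\frac{\alpha}{\alpha+(1-u)\beta}.\tag{19}$$

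*Proof.* Jensen's inequality gives $1/\varphi(k\alpha)-1\le e^{k\alpha s}-1\le k\alpha s\,e^{k\alpha s}$. The ratio of the weight $\binom{N-1}kB_k$ to its predecessor is therefore at most $u(1-k/N)e^{uk/N}\le u$.

Thus the normalized weights in Eq. (4) are stochastically smaller than the geometric distribution $(1-u)u^k$. The averaged function is increasing, so $G\le\bar G$. It is also concave, which gives the last inequality in Eq. (19). Theorems 1(a) and 2 complete the proof. ∎

## IV. Application Example

We use the example of Ref. [1], with $N=50$ modules on ten evenly spaced geosynchronous satellites, $L=2160$ hours, and $1/\beta=1213.4$ hours. We take zero travel time for the satellite collocated with the depot. The phasing rule of Ref. [1] then gives legs of at most $1.5$ orbital periods and of $0.95$ periods on average.

With a four-hour repair, $s\approx49.5$ hours and $S<76$ hours. In all three reliability cases $1/(N\alpha)\ge80$ hours, so the Corollary applies.

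Table 1 evaluates Eqs. (2) and (19). The rate $\lambda$ is recovered from the rounded no-stockout waiting times of Ref. [1], which are $30.5$, $35.5$, and $65.8$ hours. The values of $\bar G$ are $0.0643$, $0.1353$, and $0.3931$.

**Table 1. Mean waiting time, in hours. The last two columns are from Ref. [1].**

| $1/\alpha$, hours | Required fill rate | $C$ | Upper bound for the model | Semi-analytical | Simulation with payload limit |
|---:|---:|---:|---:|---:|---:|
| 20000 | 0.8 | 12 | 282 | 306.1 | 406.4 |
| | 0.95 | 17 | 90.3 | 91.5 | 94.2 |
| | 0.99 | 23 | 41.2 | 41.3 | 42.1 |
| | 0.999 | 31 | 31.6 | 31.6 | 31.4 |
| 10000 | 0.8 | 22 | 320 | 330.1 | 437.9 |
| | 0.95 | 32 | 95.4 | 96.6 | 96.0 |
| | 0.99 | 42 | 48.4 | 48.4 | 47.5 |
| | 0.999 | 57 | 36.8 | 36.8 | 36.5 |
| 4000 | 0.8 | 48 | 530 | 449.4 | 603.9 |
| | 0.95 | 73 | 149.0 | 143.4 | 149.7 |
| | 0.99 | 98 | 81.8 | 81.7 | 81.0 |
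| | 0.999 | 134 | 67.3 | 67.2 | 68.8 |

The simulations enforce a payload limit that the model does not have, and they carry sampling error. They therefore need not lie below the bound. Even so, the bound is within 5% of them in every row with a fill rate of at least $0.95$.

The bound also helps explain the error of about 25% reported in Ref. [1] at a fill rate of $0.8$. In the first two cases, the semi-analytical estimate is below the simulation but above our upper bound for the model. Solving the model exactly would thus widen the gap. In those cases, the shortfall must come from differences between the model and the simulation, of which the payload limit is a natural candidate.

The Poisson ratios in the three cases are $0.752$, $0.858$, and $0.937$. By Theorems 1 and 2, each additional spare in a large depot removes at least 24%, 14%, and 6% of the remaining excess waiting time, respectively.

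## V. Conclusion

This paper determines the marginal value of a spare for large depots in the coupled queueing and inventory model of OOS. The excess mean waiting time decays geometrically at the largest real root of Eq. (3), and the lead time enters the leading term only through the factor $e^{\beta L}$. An explicit bound on the lost throughput has the same ratio and holds at every capacity. The Poisson ratio is conservative under condition (5) and can be optimistic without it. For large fleets below full load, it is asymptotically exact precisely when the servicer can sustain the failure rate plus the launch rate.

The results assume independent service times and unlimited payloads. Possible extensions include (1) payload limits, (2) travel times tied to individual satellites, and (3) a matching explicit lower bound at finite capacity.

## Appendix: Regeneration and Convergence of the Steady State

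The full state consists of $U$, the elapsed time of any service under way, and the ages of all claims not yet replaced. We keep the same record when $C=\infty$. This state determines the pair $(X,J)$ of Section III.B.3, because no claim younger than $L$ has been replaced. The process regenerates whenever it enters the state with $U=N$ and no unreplaced claims.

**Finite cycles.** Choose $x$ with $\mathbb P(S\le x)>0$, and put $t_0=L+1+Nx$. Start at any stopping time at which no service is partly completed. Consider the event that:

- no failure occurs in the next $t_0$ hours;
- a delivery occurs between $L$ and $L+1$ hours later;
- the next $N$ service times are at most $x$.

Its conditional probability is at least

$$e^{-N\alpha t_0}(1-e^{-\beta})\,\mathbb P(S\le x)^N>0 .$$

On this event, the regeneration state is reached within $t_0$ hours. Otherwise, wait for the end of any service under way at $t_0$ and repeat the trial. By Wald's identity, a trial has mean duration at most $t_0+s(1+R(t_0))$, where $R$ is the renewal function of $S$.

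The conditional mean time to reach the regeneration state is therefore bounded by a constant $c_0$ independent of $C$, including $C=\infty$. Each cycle begins with an exponential holding time of rate $N\alpha$, so its mean is at most $1/(N\alpha)+c_0$. The stationary distribution is the normalized mean occupation measure of a cycle [10, Chap. VI].

**Convergence as $C\to\infty$.** Construct one cycle with capacity $C$ and one with unlimited spares from the same random inputs. They agree until the first stall. A stall requires more than $C$ failures in the unlimited cycle, an event whose probability $r_C$ tends to zero.

At the first stall, no service is partly completed in either system. Each remaining cycle therefore has conditional mean length at most $c_0$. The two mean occupation measures differ in total variation norm by at most $2c_0r_C$, and both have mass at least $1/(N\alpha)$. Hence the stationary distributions converge in total variation, as used in Eq. (14).
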